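# Message-Free Coverage Control of Constant-Speed Unicycle Multi-Agent Systems: Local Stabilization and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract—** The coverage controller of Liu et al. for constant-speed unicycle robots (CSURs) is designed to stabilize all centroidal Voronoi configurations, saddles included. It relies on messages between adjacent robots. This paper studies how far these messages can be removed. We consider smooth positive densities and regular configurations, meaning those with a nonsingular cost Hessian and nondegenerate Voronoi vertices. We construct one memoryless controller that uses only a robot's own cell and the observed poses of its identified neighbors. It respects the input and region constraints and locally stabilizes every regular configuration of every such density at a polynomial rate. Two lower bounds complement the construction. First, for every even team size there is an instance on which no memoryless message-free controller with this stability property converges exponentially, except from a null set, if it is continuously differentiable near the target. One transmitted scalar per link does give exponential convergence. Second, if the robots come to rest, no continuous time-invariant message-free controller stabilizes four given, nearly uniform instances robustly against small changes of the density. The CSUR controller does.

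## I. Introduction

Coverage control places a team of robots so that each one sits at the centroid of the part of a region that is closest to it. These placements are the critical points of a coverage cost. Following Liu et al. [1], we call them *local optimal configurations* (LOCs), although some of them are saddles. Conventional controllers descend the cost [2]–[4]. They need no messages, since each robot obtains its part of the gradient by sensing its own cell. However, they can only make local minima asymptotically stable.

The controller in [1] has a different goal. It steers the orbit centers of constant-speed unicycle robots (CSURs) down a weighted sum of squared centroid errors, and [1, Theorem 2] states that every LOC is then asymptotically stable. The gradient of this sum involves the masses and centroids of adjacent cells. For this reason, [1] also introduces a communication standard through which the robots exchange these quantities.

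It is natural to expect that the exchange is necessary. Whether a LOC is a minimum or a saddle can depend on the density in a cell that a robot cannot see, so the robot does not know whether to approach its centroid or to move away from it. This paper shows that the expectation is right for robots that come to rest and wrong for CSURs. For smooth positive densities and regular LOCs (Definition 1), we prove the following.

1. **Stability needs no messages.** One explicit memoryless controller locally stabilizes all regular LOCs of all densities, with error $O(t^{-2/23})$. It satisfies the input and state constraints of [1] (Theorems 1 and 2). Each robot must observe the positions, headings and identities of its neighbors.
2. **Exponential convergence does need them.** For every even number of robots there is an instance on which every $C^1$ memoryless message-free controller with this stability property converges exponentially from at most a null set. For $C^2$ controllers, even error $o(1/t)$ occurs only on a null set (Theorem 3). One scalar per directed link restores exponential convergence (Proposition 1).
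3. **Robots that stop cannot do the same.** For every $N\ge2$ there are four nearly uniform densities that no continuous time-invariant message-free controller handles robustly if the robots come to rest, as single integrators do. The CSUR controller handles all four (Theorem 4).

The construction uses the heading of a CSUR as a signal. A robot slightly modulates its turn rate, which changes the time that it spends facing each direction, and its neighbors react to these directions. The main difficulty is that a robot located at its own centroid must not react, because for all it knows the team has arrived. The descent can therefore stall. We remove these stalls without any assumption on the principal minors of the Hessian and without tuning a gain to the instance.

Sec. II reviews earlier work, and Sec. III states the problem. Sec. IV and Sec. V design and analyze the controller. Sec. VI proves the lower bounds, Sec. VII discusses the limitations, and Sec. VIII concludes.

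*Notations:* $J$ is the rotation by $+\pi/2$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\nabla_k=\partial/\partial z_k$. For a vector in $\mathbb R^{2N}$, the subscripts $j,k,l$ select two-dimensional blocks. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

## II. Related Work

Gradient-based coverage is developed in [2] and extended to unicycles in [3], [4]. The controller of [1] is the closest earlier work. To our knowledge, no previous coverage controller stabilizes all regular LOCs without information on the density in other cells.

Our information constraint corresponds to *uncoupled* dynamics in game theory. Hart and Mas-Colell [5] use hidden parameters to force a traceless Jacobian, and [6] carries this argument to quantum games. Volume arguments against stability appear in [7]. The proof of Theorem 3 borrows both ideas. It adds a coverage instance to which they apply and a rate bound for almost every trajectory. Toonsi and Shamma [8] show that auxiliary states can stabilize any given isolated completely mixed equilibrium, but that each of their linear dynamics fails on some game. Belabbas [9] proves an obstruction to stabilizing all target formations by decentralized design. Determinant-sign conditions like the one behind Theorem 4 are classical in decentralized integral control [10].

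On the positive side, time-varying feedback is known to overcome decentralized constraints [11], and communication through motion is studied in [12], [13]. Michalowsky et al. [14] create missing links with Lie brackets. They use a common time variable and reach a neighborhood of the solution as a frequency parameter grows. Our controller has no common clock and uses fixed frequencies. It relies on second-order averaging [15] and on the observation of [16] that averaging of homogeneous fields of higher degree becomes accurate near an equilibrium.

## III. Preliminaries and Problem Formulation

This section fixes the model, analyzes the controller with messages, and states the problem.

### A. The Coverage Cost and Its Regular Configurations

Let $\Omega\subset\mathbb R^2$ be a compact convex polygon. A *density* is a smooth positive function $\Phi$ on $\Omega$. A configuration $z=(z_1,\dots,z_N)$ consists of distinct interior points. Its Voronoi cells in $\Omega$ are $\Omega_k$, with masses $M_k=\int_{\Omega_k}\Phi$ and edges $\Gamma_{kj}=\Omega_k\cap\Omega_j$. The set $\mathscr A_k$ contains those $j\neq k$ for which $\Gamma_{kj}$ has positive length. The cost and its gradient are [17]

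$$H(z)=\frac12\sum_k\int_{\Omega_k}\|q-z_k\|^2\Phi\,dq,\qquad g_k=\nabla_kH=\int_{\Omega_k}(z_k-q)\Phi\,dq .$$

A LOC is a zero of $g$. The edge $\Gamma_{kj}$ moves out of $\Omega_k$ with normal velocity $[(q-z_k)^\top\dot z_k-(q-z_j)^\top\dot z_j]/\|z_k-z_j\|$. Hence the symmetric Hessian $A=\nabla^2H$ has the blocks

$$A_{kj}=\int_{\Gamma_{kj}}\frac{(q-z_k)(q-z_j)^\top}{\|z_k-z_j\|}\Phi,\qquad A_{kk}=M_kI-\sum_{j\ne k}\int_{\Gamma_{kj}}\frac{(q-z_k)(q-z_k)^\top}{\|z_k-z_j\|}\Phi. \tag{1}$$

Both $g_k$ and the $k$-th block row of $A$ involve the density only on $\Omega_k$.

**Definition 1.** A LOC $z^*$ is *regular* if $A^*=A(z^*)$ is invertible and each vertex of each cell lies on exactly two of the lines (bisectors and sides of $\Omega$) that define this cell.

Near a regular LOC the vertices depend smoothly on $z$, so $H$ is smooth. We write $e=z-z^*$.

### B. The Dynamic Model of the CSURs

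Robot $k$ has position $\zeta_k$, heading $\theta_k$, speed $v_k>0$ and nominal turn rate $\omega_k>0$. Put $r_k=(\cos\theta_k,\sin\theta_k)^\top$ and $R_k=v_k/\omega_k$. The model is $\dot\zeta_k=v_kr_k$, $\dot\theta_k=u_k$. As in [1], coverage is performed by the virtual centers $z_k=\zeta_k+R_kJr_k$. With $s_k=u_k-\omega_k$,

$$\dot z_k=-R_kr_ks_k,\qquad \dot\theta_k=\omega_k+s_k. \tag{2}$$

Stability of a LOC $z^*$ means stability of the torus $\{z^*\}\times\mathbb T^N$. It implies that $s=0$ on this torus.

### C. The Controller With Messages

Let $h_1,\dots,h_M$ be the distances to the lines that bound $\Omega$. For $Q_k\succ0$ and $\gamma_k,\delta_k>0$, the controller of [1] is

$$s_k=\frac{\gamma_k\omega_k\sigma_k}{|\sigma_k|+\delta_k},\quad \sigma_k=r_k^\top\nabla_kV,\quad V=\sum_jV_j,\quad V_j=\frac{g_j^\top Q_jg_j}{2M_j^2}\sum_{i=1}^M\frac1{h_i(z_j)}. \tag{3}$$

A robot $j$ that observes the poses of its neighbors can compute $r_k^\top\nabla_kV_j$ for each $k\in\mathscr A_j$. Thus (3) can be implemented with one scalar signal per directed link.

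**Proposition 1.** *Under (3), every regular LOC is locally exponentially stable.*

*Proof.* The Hessian of $V$ at $z^*$ is $A^*\Lambda A^*$ with $\Lambda\succ0$. Hence $V\asymp\|\nabla V\|^2\asymp\|e\|^2$ near $z^*$. Let $\hat\sigma_k=(Jr_k)^\top\nabla_kV$, so that $\|\nabla V\|^2=\|\sigma\|^2+\|\hat\sigma\|^2$. From (2) and (3),

$$\dot V\le-c\|\sigma\|^2,\qquad \dot\sigma_k=\omega_k\hat\sigma_k+O(\|\sigma\|),\qquad \dot{\hat\sigma}_k=O(\|\sigma\|).$$

It follows that $\frac d{dt}\sigma^\top\hat\sigma\ge c\|\hat\sigma\|^2-C\|\sigma\|^2$. For small $\varepsilon>0$, the function $V-\varepsilon\sigma^\top\hat\sigma$ is comparable to $\|e\|^2$, and its derivative is at most $-c\|e\|^2$. ∎

### D. Message-Free Coverage Control

A *memoryless controller* assigns locally Lipschitz functions $s_k^\Phi(z,\theta)$ to every density $\Phi$.

**Definition 2.** A controller is *uncoupled* if $s_k^\Phi(z,\theta)=s_k^\Psi(z,\theta)$ whenever $\Phi=\Psi$ on $\Omega_k(z)$. It is *message-free* if, in addition, $s_k$ uses only the poses of robot $k$ and of the robots in $\mathscr A_k$.

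The robots share a coordinate frame and a table of design constants, and they recognize which neighbor is which. They do not know the density in advance.

**Problem 1.** Given $\gamma_k>0$, design a memoryless message-free controller such that, for every density:

1. $|u_k-\omega_k|\le\gamma_k\omega_k$ at all times;
2. the virtual centers remain distinct and in the interior of $\Omega$;
3. every regular LOC is locally asymptotically stable.

**Remark 1.** Objective 3 is local for a standard topological reason. The state space is connected, and for $N\ge2$ relabeling gives more than one LOC. If all LOCs were asymptotically stable and every trajectory converged to one of them, their open basins would disconnect the state space.

## IV. Design of the Message-Free Controller

This section introduces the motion that we want to obtain on average, the heading signals, and the controller.

### A. The Target Dynamics

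Define

$$m=g^5,\qquad b=|g|^{1/4}g^5,\qquad w_k=\|g_k\|^7, \tag{4}$$

where the first two expressions are taken coordinate by coordinate. The target dynamics are

$$\dot z_k=-w_k\big((Am)_k+b_k\big). \tag{5}$$

The vector $Am$ is the gradient of $\frac16g^\top m$, which vanishes exactly at the LOCs. The weight $w_k$ switches robot $k$ off at its centroid. If a principal block submatrix of $A$ is singular, some robots can be switched off while $(Am)_k=0$ for all the others. The term $b$ breaks this deadlock. The only quantities in (5) that robot $k$ lacks are the $m_j$ with $j\in\mathscr A_k$.

### B. The Heading Channels

Give robot $j$ a set $\mathcal K_j$ of four *channels*, one pair for each coordinate of $g_j$. For $\alpha\in\mathcal K_j$, let $g_\alpha$ and $m_\alpha$ be the corresponding coordinates of $g_j$ and $m_j$. Let $A_{k\alpha}=\nabla_kg_\alpha$ be the corresponding column of $A_{kj}$.

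Let $\bar\omega=\max_k\omega_k$. Choose integers $\nu_\alpha$ such that the frequencies $f_\alpha=\nu_\alpha\omega_j$ of all $4N$ channels satisfy

$$f_\alpha>3\bar\omega,\qquad |f_\alpha-f_\beta|>3\bar\omega\quad(\alpha\ne\beta). \tag{6}$$

The *carrier* of $\alpha\in\mathcal K_j$ is $\psi_\alpha=\nu_\alpha\theta_j$. If $\alpha'$ is the other channel of the same coordinate, put $\kappa_\alpha=(\nu_\alpha^2-1)/(\nu_\alpha^2-\nu_{\alpha'}^2)$. Then

$$\kappa_\alpha+\kappa_{\alpha'}=1,\qquad \frac{\kappa_\alpha}{\nu_\alpha^2-1}+\frac{\kappa_{\alpha'}}{\nu_{\alpha'}^2-1}=0. \tag{7}$$

The idea behind a channel is simple. If $\dot\theta_j=\omega_j+m_\alpha\cos\psi_\alpha$, the heading lingers where the cosine is negative. The time average of $\cos\psi_\alpha$ is then about $-m_\alpha/(2\omega_j)$, and every neighbor can see this cosine.

### C. The Coverage Controller

Let $S_k=S_k^{\rm e}+S_k^{\rm r}+S_k^{\rm o}$, where the emitting, receiving and own parts are

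$$\begin{aligned}
S_k^{\rm e}&=\sum_{\alpha\in\mathcal K_k}m_\alpha\cos\psi_\alpha,\\
S_k^{\rm r}&=-\frac{4w_k}{R_k}\,r_k^\top\sum_{j\in\mathscr A_k}\sum_{\alpha\in\mathcal K_j}\omega_j\kappa_\alpha A_{k\alpha}\cos\psi_\alpha,\\
S_k^{\rm o}&=\frac2{R_k}\,r_k^\top\big(w_k(A_{kk}m_k+b_k)-\pi_k\big),\qquad
\pi_k=\frac{5R_k^2}{4\omega_k}\sum_{\alpha\in\mathcal K_k}\frac{g_\alpha^9}{\nu_\alpha^2-1}JA_{k\alpha}.
\end{aligned}$$

The vector $\pi_k$ compensates for the drift caused by the robot's own emission. With $d_k=\gamma_k\omega_k\min\{1,\operatorname{dist}(z_k,\partial\Omega_k)\}$, the controller is

$$u_k=\omega_k+s_k,\qquad s_k=\max\{-d_k,\min\{d_k,S_k\}\}. \tag{8}$$

By (1), it is message-free. Its constants do not depend on $\Omega$, $\Phi$ or the LOC.

## V. Analysis of the Message-Free Controller

We first verify the constraints. We then show that the closed loop follows (5) up to a small error, and that (5) is stable under such errors.

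### A. Guarantee of the Input and State Constraints

**Theorem 1.** *Under (8), every initial state has a unique solution for all $t\ge0$, and objectives 1 and 2 of Problem 1 hold.*

*Proof.* The edge $\Gamma_{kj}$ is cut from a bisector by finitely many other lines, none of which coincides with it. Under a small change of $z$, a parallel line still misses the bisector inside $\Omega$, and the other intersection points move smoothly. The limits of integration in (1) are therefore maxima and minima of smooth functions. Thus (8) is locally Lipschitz, also when an edge appears or disappears.

Objective 1 follows from $|s_k|\le d_k$. With $K=\max_k\gamma_kv_k$, we also have $\|\dot z_k\|\le K\operatorname{dist}(z_k,\partial\Omega_k)$. This distance is at most $h_i(z_k)$ for every $i$, and at most $\frac12\|z_k-z_j\|$ for every $j\ne k$. Hence $h_i(z_k)$ and $\|z_k-z_j\|$ stay above $e^{-Kt}$ times their initial values. This gives objective 2 and global existence. ∎

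### B. The Averaged Dynamics

Fix a regular LOC $z^*$. For $y\in\mathbb R^{2N}$, let $m(y)$, $b(y)$ and $w_k(y)$ be given by (4) with $g=A^*y$. Put

$$p(y)=A^*m(y)+b(y).$$

**Lemma 1.** *Near $\{z^*\}\times\mathbb T^N$ there is a $C^1$ function $y(z,\theta)=e+O(\|e\|^5)$ such that, along the solutions of (2) and (8),*

$$\dot y_k=-w_k(y)p_k(y)+O(\|y\|^{13}). \tag{9}$$

*Proof.* Near $z^*$ the saturation is inactive, so $s=S$. The time derivative of a function $F(z,\theta)$ is

$$\dot F=DF+\sum_lS_lE_lF,\qquad D=\sum_l\omega_l\partial_{\theta_l},\qquad E_l=\partial_{\theta_l}-R_lr_l^\top\nabla_l .$$

All functions below are trigonometric polynomials in $\theta$. The mode $\exp(\mathrm i\,n^\top\theta)$ has frequency $n^\top\omega$, and $\langle F\rangle$ denotes the constant mode. If every nonconstant mode of $F$ has nonzero frequency, termwise integration gives $\mathcal IF$ with $D\mathcal IF=F-\langle F\rangle$.

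*Step 1: orders.* Let $X_k=-R_kr_kS_k$ be the velocity of $z_k$, split as $X^{\rm e}+X^{\rm r}+X^{\rm o}$. These parts vanish at $z^*$ to orders at least $5$, $7$ and $9$. Each of the first two $z$-derivatives lowers these orders by at most one. Write $2r_kr_k^\top=I+T_k$, where $T_k$ contains only the phases $\pm2\theta_k$. By (6), $\eta=\mathcal IX=\eta^{\rm e}+\eta^{\rm r}+\eta^{\rm o}$ is defined, and

$$\langle X_k\rangle=-w_k(A_{kk}m_k+b_k)+\pi_k. \tag{10}$$

The receive–receive products in $\sum_lS_lE_l\eta$ have order at least $7+7-1=13$. The products that contain an own part have order at least $5+9-1=13$. Therefore

$$\frac d{dt}(z-\eta)=\langle X\rangle-Y+O(\|e\|^{13}),\qquad Y=\sum_l\big(S_l^{\rm e}E_l\eta^{\rm e}+S_l^{\rm r}E_l\eta^{\rm e}+S_l^{\rm e}E_l\eta^{\rm r}\big).$$

*Step 2: the modes of $Y$.* Each term of $Y$ has a phase $\pm\psi_\alpha\pm\psi_\beta$ plus at most three summands $\pm\theta_l$. By (6), its frequency is nonzero unless $\alpha=\beta$ and the two carriers cancel. It remains to compute these carrier-free terms.

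Let $G(\theta_k)$ satisfy $G''=-n^2G$, with $n\in\{0,1,2\}$. Expanding in exponentials shows that

$$\text{the carrier-free part of }\ \cos\psi_\alpha\;\mathcal I(G\cos\psi_\alpha)\ \text{ is }\ \frac{\omega_kG'(\theta_k)}{2(f_\alpha^2-n^2\omega_k^2)}. \tag{11}$$

We apply this to the three kinds of products in the block $Y_k$.

(a) *$S_l^{\rm e}E_l\eta_k^{\rm e}$.* A common channel requires $l=k$. The $\theta$-derivative leaves only the phases $\pm\theta_k$. By (11) with $G=r_k$, the $z$-derivative leaves

$$\sum_{\alpha\in\mathcal K_k}\frac{R_k^2m_\alpha}{2\omega_k(\nu_\alpha^2-1)}\,Jr_kr_k^\top\nabla_km_\alpha .$$

Since $\nabla_km_\alpha=5g_\alpha^4A_{k\alpha}$, this equals $\pi_k$ plus terms with phases $\pm2\theta_k$.

(b) *$S_l^{\rm r}E_l\eta_k^{\rm e}$.* A common channel requires $l\ne k$, so the $\theta$-derivative is zero. By (11), the $z$-derivative leaves $\kappa_\alpha/(\nu_\alpha^2-1)$ times an expression that is the same for $\alpha$ and $\alpha'$. These terms cancel by (7).

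(c) *$S_l^{\rm e}E_l\eta_k^{\rm r}$.* A common channel requires $\alpha\in\mathcal K_l$ with $l\in\mathscr A_k$. The relevant part of $\eta_k^{\rm r}$ is

$$2w_k\omega_l\kappa_\alpha\,\mathcal I\big((I+T_k)\cos\psi_\alpha\big)A_{k\alpha}.$$

Since $\omega_l\,\partial_{\theta_l}\mathcal I(\cos\psi_\alpha)=\cos\psi_\alpha$, the $\theta$-derivative leaves the constant $\kappa_\alpha w_kA_{k\alpha}m_\alpha$ and terms with phases $\pm2\theta_k$. In the $z$-derivative, $I$ contributes nothing by (11). The matrix $T_k$ contributes $\kappa_\alpha/(\nu_\alpha^2\omega_l^2-4\omega_k^2)$ times an expression with phases $\pm\theta_l\pm2\theta_k$ that is the same for $\alpha$ and $\alpha'$. If $\omega_l\ne2\omega_k$, these phases have nonzero frequency. If $\omega_l=2\omega_k$, the terms cancel by (7).

Thus $\mathcal IY$ is defined. Using $\kappa_\alpha+\kappa_{\alpha'}=1$,

$$\langle Y_k\rangle=\pi_k+w_k\sum_{l\ne k}A_{kl}m_l. \tag{12}$$

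*Step 3: the change of variables.* Put $y=e-\eta+\mathcal IY$. The coefficients of $Y$ are $O(\|e\|^9)$, with derivatives $O(\|e\|^8)$. Hence $\frac d{dt}\mathcal IY=Y-\langle Y\rangle+O(\|e\|^{13})$. By (10) and (12),

$$\dot y_k=-w_k\big((Am)_k+b_k\big)+O(\|e\|^{13}),$$

with the right side evaluated at $z$. The main term has order $12$, while $A(z)=A^*+O(\|y\|)$ and $g(z)=A^*y+O(\|y\|^2)$. This gives (9). ∎

### C. Convergence to Every Regular LOC

The leading homogeneous part of (9) can have whole lines of equilibria. The usual stability theorems for perturbed homogeneous systems therefore do not apply, and we argue directly.

**Lemma 2.** *Let $A^*$ be symmetric and invertible. Let a $C^1$ curve $y$ satisfy (9) on $[0,t_*)$, with a given constant in the error term. If $\|y(0)\|$ is small enough, then $\|y(t)\|\le C\|y(0)\|$ on $[0,t_*)$. If also $t_*=\infty$, then $\|y(t)\|\le Ct^{-2/23}$.*

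*Proof.* In this proof $g(y)=A^*y$. Define

$$U(y)=\tfrac16g^\top m\asymp\|y\|^6,\qquad P(y)=\sum_kw_k\|p_k\|^2 .$$

Then $\nabla U=A^*m$. Since $\|\dot y\|\le C\|y\|^{12}$ near $0$, a curve that starts at $0$ stays there. We assume $y(0)\ne0$.

*Step 1: $P(y)\ge c\|y\|^{35/2}$ for small $y$.* Otherwise there are $\rho_n\to0$ and unit vectors $x^n\to x$ with $P(\rho_nx^n)=o(\rho_n^{35/2})$. Put $\varepsilon_n=\rho_n^{1/4}$ and $p^n=A^*m(x^n)+\varepsilon_nb(x^n)$. By homogeneity,

$$\|g_k(x^n)\|^{7/2}\,\|p_k^n\|=o(\varepsilon_n)\quad\text{for all }k .$$

Let $\bar m=m(x)\ne0$. If $\bar m_k\ne0$, then $p_k^n=o(\varepsilon_n)$. If $(A^*\bar m)_k\ne0$, then $p_k^n$ has a nonzero limit, so $\|m_k(x^n)\|\le\|g_k(x^n)\|^5=o(\varepsilon_n)$. The symmetry of $A^*$ now gives

$$\varepsilon_n\,\bar m^\top b(x^n)=\bar m^\top p^n-(A^*\bar m)^\top m(x^n)=o(\varepsilon_n).$$

This contradicts $\bar m^\top b(x)>0$.

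*Step 2: crossing a small ball.* Suppose that the curve is at $y^0$, with $\rho=\|y^0\|$ small. On the ball $\|y-y^0\|\le\delta\rho$, with $\delta\le\frac12$, put

$$\tilde U(y)=U(y)+b(y^0)^\top(y-y^0).$$

There $\nabla\tilde U=p+O(\delta\rho^{21/4})$ and $w_k\le C\rho^7$. By (9) and the Cauchy–Schwarz inequality,

$$\frac{d\tilde U}{dt}\le-P+C\delta\rho^{35/4}P^{1/2}+C\rho^{18}.$$

By Step 1, we can fix $\delta$ such that the right side is at most $-P/2$ for all small $\rho$. Since $P\ge c\rho^{35/2}$, the curve cannot stay in the ball forever. Call its path from $y^0$ until it first reaches the boundary a *crossing*. If the crossing ends at $y^1$ and $W=\int P\,dt$ along it, then

$$U(y^1)-U(y^0)\le-W/2+C\rho^{25/4}. \tag{13}$$

*Step 3: $W/\rho^{25/4}\to\infty$ as $\rho\to0$, uniformly over crossings.* Otherwise there is a sequence of crossings with $\rho\to0$ and $W\le C\rho^{25/4}$. Rescale each one by $x=y/\rho$, and reparametrize it by $d\ell=\rho^{5/2}P^{1/2}dt$. By Step 1, the parameter interval has length at most $C\rho^{-25/4}W\le C$. Also, (9) and Step 1 give

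$$\Big\|\frac{dx_k}{d\ell}\Big\|\le w_k(x)^{1/2}+C\rho^{3/4},\qquad \int\rho^{-17/2}P^{1/2}\,d\ell=\rho^{-6}W\to0 .$$

The function $\rho^{-17}P(\rho x)$ converges uniformly on bounded sets to $\sum_kw_k(x)\|(A^*m(x))_k\|^2$. By the Arzelà–Ascoli theorem, a subsequence of the crossings converges to a Lipschitz curve $x(\ell)$ with these properties:

- its endpoints are at distance $\delta$;
- $\|x_k'\|\le w_k(x)^{1/2}$ almost everywhere;
- for every $\ell$ and $k$, either $g_k(x)=0$ or $(A^*m(x))_k=0$.

A Lipschitz function has derivative zero almost everywhere on its zero set. So, for almost every $\ell$ and each $k$, either $x_k'=0$ or $(A^*m)_k'=0$. Summing over the $2N$ scalar coordinates $g^{(i)}$ of $g$, we obtain

$$0=x'^\top(A^*m)'=g'^\top m'=5\sum_i\big(g^{(i)}\big)^4\big(g^{(i)\prime}\big)^2 .$$

Thus $g^{(i)\prime}=0$ almost everywhere on $\{g^{(i)}\ne0\}$, and the same holds on $\{g^{(i)}=0\}$. Hence $A^*x'=0$ almost everywhere, and $x$ is constant. This contradicts the distance between its endpoints.

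*Step 4: iteration.* Cut the curve into successive crossings at times $0=t_0<t_1<\cdots$. Let $\rho_i=\|y(t_i)\|$ and $U_i=U(y(t_i))$. As long as $\rho_i$ is small, (13) and Steps 1 and 3 give

$$U_{i+1}\le U_i-W_i/4\le U_i-cU_i^{35/12}(t_{i+1}-t_i).$$

By induction, $U_i$ decreases and all $\rho_i$ stay small. A crossing lasts at least $c\rho_i^{-11}$, so the times $t_i$ do not accumulate. This proves $\|y(t)\|\le C\|y(0)\|$, including on a last unfinished crossing.

If $t_*=\infty$, every crossing ends. The convexity of $u\mapsto u^{-23/12}$ gives $U_{i+1}^{-23/12}\ge U_i^{-23/12}+c(t_{i+1}-t_i)$. Hence $\rho_i\le Ct_i^{-2/23}$. For $t\in[t_i,t_{i+1}]$ we conclude that $\|y(t)\|\le C\rho_{i+1}\le Ct^{-2/23}$. ∎

**Theorem 2.** *For all $v_k,\omega_k,\gamma_k>0$, the controller (8) solves Problem 1. For every convex polygon, density and regular LOC $z^*$, there are $\rho,C>0$ such that $\|e(0)\|\le\rho$ implies*

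$$\|e(t)\|\le C\min\{\|e(0)\|,\ t^{-2/23}\}$$

*for all initial headings and all $t>0$.*

*Proof.* Let $t_*$ be the first time at which $z$ leaves a ball around $z^*$ on which Lemma 1 holds and $\|y\|\asymp\|e\|$. For small $\rho$, the first claim of Lemma 2 shows that $t_*=\infty$. Both claims then give the estimate. Theorem 1 covers the other objectives. ∎

Theorem 2 recovers the local stability guarantee of [1] at all regular LOCs without any message. It places no condition on the number of negative eigenvalues of $A^*$, on its conditioning, or on the ratios of the turn rates.

## VI. Lower-Bound Studies

This section shows that the loss of speed is unavoidable and that the perpetual motion of the CSURs matters. Both bounds hold for uncoupled controllers, which may observe all robots and not only the adjacent ones.

### A. A Family of Test Instances

Let $\Omega=[0,N]\times[-h,h]$ with $h>\frac14$, and let $z_k^*=(k-\frac12,0)$. The cells are vertical strips, and their vertices satisfy Definition 1. Let $\phi$ be smooth and positive on $[0,N]$, equal to $1$ at the integers, and symmetric about the midpoint of each unit interval. Then $z^*$ is a LOC of the density $\Phi_0(q)=\phi(q_1)$.

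Let $n_k\in\{1,2\}$ be the number of neighbors of robot $k$. On $\Gamma_{k,k+1}$ we have $q-z_k^*=(\frac12,q_2)$ and $q-z_{k+1}^*=(-\frac12,q_2)$. Hence (1) gives

$$A^*_{k,k+1}=\operatorname{diag}\Big(-\frac h2,\ \frac{2h^3}3\Big),\qquad A^*_{kk}=M_kI-n_k\operatorname{diag}\Big(\frac h2,\ \frac{2h^3}3\Big). \tag{14}$$

Next we hide parameters inside the cells. Let $\chi\ge0$ be smooth, radial and supported in the disc of radius $\frac14$, with $\int\chi=1$ and $\int qq^\top\chi=\chi_2I$. For small $\tau\in\mathbb R^N$ and $\lambda\in\mathbb R^{2N}$, put

$$\Phi_{\tau,\lambda}(q)=\Phi_0(q)+\sum_k\big(\tau_k+\chi_2^{-1}\lambda_k^\top(q-z_k^*)\big)\chi(q-z_k^*).$$

For $z$ near $z^*$, the $k$-th bump lies inside $\Omega_k(z)$. Thus robot $k$ sees only $(\tau_k,\lambda_k)$. If $g^0$ denotes the gradient for $\Phi_0$, then

$$g_k(z)=g_k^0(z)+\tau_k(z_k-z_k^*)-\lambda_k. \tag{15}$$

Suppose that $A_\tau=A^*+\operatorname{diag}(\tau_kI)$ is invertible. Then every small $\lambda$ gives exactly one LOC $z(\tau,\lambda)$ near $z^*$, and this LOC is regular.

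### B. The Limit on the Convergence Rate

**Theorem 3.** *Let $N$ be even and $h=\sqrt3/2$. There is a density $\Phi_0$, with regular LOC $z^*$, that has the following property. Take any memoryless uncoupled controller that stabilizes every regular LOC of every density, and run it on $\Phi_0$.*

1. *If $s^{\Phi_0}$ is $C^1$ near $\{z^*\}\times\mathbb T^N$, the initial states from which $z(t)\to z^*$ exponentially form a Lebesgue null set.*
2. *If it is $C^2$ there, then for some $a>0$ the initial states with $\limsup_{t\to\infty}t\|e(t)\|<a$ form a null set.*

*Proof.* Let $\beta$ be a smooth even function supported in $(-\frac12,\frac12)$, with $0\le\beta\le\frac65$ and $\int\beta=1$. Put

$$\phi(x)=1-\sum_k\big(1-\tfrac{n_k}4\big)\beta\big(x-k+\tfrac12\big)\ \ge\ \tfrac1{10}.$$

Then $M_k=n_kh/2$, and $2h^3/3=h/2$. By (14), every diagonal block $A_{kk}^*$ vanishes, and $A^*=B\otimes\operatorname{diag}(-\frac h2,\frac h2)$, where $B$ is the adjacency matrix of the path on $N$ vertices. The eigenvalues $2\cos\frac{\pi i}{N+1}$, $1\le i\le N$, of $B$ are nonzero for even $N$. So $z^*$ is regular.

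We now use the hidden-parameter argument of [5]. Let $z$ be near $z^*$ with $g_k^0(z)=0$, and put $\lambda=g^0(z)$. By (15), $z$ is a regular LOC of $\Phi_{0,\lambda}$, so the controller for this density vanishes at $z$ for all headings. Since $\lambda_k=0$, this density agrees with $\Phi_0$ on $\Omega_k(z)$. Therefore

$$s_k^{\Phi_0}(z,\theta)=0\quad\text{whenever }g_k^0(z)=0 .$$

Near $z^*$, the set $\{g_k^0=0\}$ is a submanifold, because $A^*$ is invertible. Its tangent space at $z^*$ contains both $z_k$-directions, because $A_{kk}^*=0$. Hence $\nabla_ks_k$ and $\partial_{\theta_k}s_k$ vanish on $\{z^*\}\times\mathbb T^N$.

The divergence of the closed loop (2) is $\sum_k(\partial_{\theta_k}s_k-R_kr_k^\top\nabla_ks_k)$. Its absolute value is therefore at most $\varpi(\|e\|)$, for a nondecreasing function $\varpi$ with $\varpi(0^+)=0$. In the $C^2$ case we can take $\varpi(\rho)=K\rho$ with $K>0$.

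Let $\epsilon(t)$ decrease to $0$, with $\epsilon(0)$ small. Let $\mathcal S$ be the compact set of initial states that satisfy $\|e(t)\|\le\epsilon(t)$ for all $t\ge0$. Its image at time $t$ has volume at most $C\epsilon(t)^{2N}$. Liouville's formula gives

$$\operatorname{vol}\mathcal S\le C\epsilon(t)^{2N}\exp\int_0^t\varpi(\epsilon(t'))\,dt' .$$

The right side tends to zero for $\epsilon(t)=\epsilon_0\exp(-t/n)$, where $n$ is any positive integer. In the $C^2$ case it also tends to zero for $\epsilon(t)=a/(t+n)$, where $a=N/K$ and $n$ is large. All these sets $\mathcal S$ are thus null.

A trajectory with the stated decay lies in one of these countably many sets at some integer time. The flow is locally bi-Lipschitz, so preimages of null sets are null. ∎

On the same instance, (3) converges exponentially by Proposition 1. The controller (8) is $C^2$ near every regular LOC. Theorems 2 and 3 therefore show that the best worst-case decay of $C^2$ solutions to Problem 1 is a power of $t$, with exponent between $2/23$ and $1$.

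### C. A Comparison With Robots That Come to Rest

Now let robot $k$ have a position $z_k$ and a private finite-dimensional state $\xi_k$, with

$$(\dot z_k,\dot\xi_k)=F_k^\Phi(z,\xi_k). \tag{16}$$

The robot is at rest when $\xi_k=0$. This covers single integrators, double integrators and dynamic compensators whose states vanish at the target. We assume that (16) is uncoupled as in Definition 2. On the family $\Phi_{\tau,\lambda}$, we also assume that it is locally Lipschitz in the state and jointly continuous in the state and $\lambda$.

Call the controller *robust at $\tau$* if, for all small $\lambda$, the point $(z(\tau,\lambda),0)$ is asymptotically stable and attracts a neighborhood of $(z^*,0)$ that does not depend on $\lambda$. For CSURs, replace these points by the corresponding tori.

Take $\phi\equiv1$ and $h^2=3/\mu$, where $\mu=2+2\cos(\pi/N)$. Let $\mathcal T$ consist of the four vectors $\tau$ with $\tau_1,\tau_N\in\{2\varepsilon,-\varepsilon\}$ and all other entries zero.

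**Theorem 4.** *Let $N\ge2$, and let $\varepsilon>0$ be small enough. No controller (16) satisfying the above assumptions is robust at all four $\tau\in\mathcal T$. The CSUR controller (8) is robust at all four.*

*Proof.* *Step 1: the four Hessians.* Let $\Delta=\operatorname{diag}(n_k)$, and let $B$ be the adjacency matrix of the path. By (14), the horizontal and vertical parts of $A^*$ are

$$2hI-\tfrac h2(\Delta+B),\qquad 2hI-\tfrac{2h^3}3(\Delta-B).$$

Both matrices $\Delta\pm B$ have the simple largest eigenvalue $\mu<4$. Hence $A^*\succeq0$, and its kernel is spanned by the vertical displacement with entries $(-1)^k\sin\frac{\pi(k-1/2)}N$. These entries are nonzero, and the first and last have the same modulus.

In $A_\tau$, the zero eigenvalue therefore becomes $c(\tau_1+\tau_N)+O(\varepsilon^2)$. Thus $\det A_\tau$ is positive for three vectors $\tau\in\mathcal T$ and negative for the fourth. Every proper principal block submatrix of $A^*$ is positive definite, and so is that of $A_\tau$.

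*Step 2: robots that come to rest.* Suppose that (16) is robust at all four $\tau$. For $z$ near $z^*$ and small $a_k\in\mathbb R^2$, choose $\lambda_k$ in (15) such that $g_k(z)=a_k$. Denote the resulting value of $F_k$ by $G_k(z,a_k,\xi_k;\tau_k)$. This is well defined because the controller is uncoupled, and it is continuous. We claim that, near $(z^*,0,0)$,

$$G_k(z,a_k,\xi_k;\tau_k)=0\iff(a_k,\xi_k)=0. \tag{17}$$

If all $a_j$ and $\xi_j$ vanish, then $(z,0)$ is the target for the chosen $\lambda$. This proves one direction. Conversely, let $G_k=0$, and choose $(a_j,\xi_j)=0$ for $j\ne k$. Then $(z,\xi)$ is an equilibrium inside the basin of the target. It must be the target, which proves (17).

Let $\deg_k(\tau_k)$ be the local Brouwer degree of $G_k(z^*,\cdot,\cdot\,;\tau_k)$ at the origin. Take $\lambda=0$, and consider the fields with components

$$G_k\big(z^*+\vartheta e,\ g_k(z),\ \xi_k;\ \tau_k\big),\qquad 0\le\vartheta\le1 .$$

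By (17), their only zero in a fixed small ball is $(z^*,0)$. At $\vartheta=1$ the field is the closed loop. At $\vartheta=0$ it is a product map composed with $(z,\xi)\mapsto(g(z),\xi)$.

An asymptotically stable equilibrium of a locally Lipschitz field in $\mathbb R^n$ has index $(-1)^n$ [18, Theorem 52.1]. With $n$ the total state dimension, homotopy invariance gives

$$(-1)^n=\operatorname{sgn}(\det A_\tau)\prod_k\deg_k(\tau_k).$$

Multiply these identities over $\tau\in\mathcal T$. The left side becomes $1$. Each degree occurs an even number of times, and the four signs multiply to $-1$. The right side is thus at most $0$, a contradiction.

*Step 3: CSURs.* Fix $\tau\in\mathcal T$, and use the notation of Sec. V with the Hessian $A_\tau$. Suppose that $\sum_kw_k\|(A_\tau m)_k\|^2=0$ at some $y\ne0$. Then the principal block submatrix indexed by $\{k:g_k\ne0\}$ annihilates the nonzero blocks of $m$, contrary to Step 1. By homogeneity, the sum is at least $c\|y\|^{17}$.

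This bound persists for the Hessians at $z(\tau,\lambda)$ when $\lambda$ is small. By (15), the derivatives of $g$ do not depend on $\lambda$, so Lemma 1 also holds uniformly. Hence $\dot U\le-c\|y\|^{17}+C\|y\|^{69/4}$, with constants independent of $\lambda$. This gives a common basin. ∎

The four densities can be arbitrarily close to uniform, and they differ only inside the two end cells. In three of them $z^*$ is a strict local minimum, and in the fourth it is a saddle. No single robot can tell the saddle from all three minima by looking at its own cell. Orbiting robots obtain the missing information from the headings of their neighbors.

## VII. Discussion

The controller (8) establishes what is possible, and it is not proposed as a practical replacement for (3). Its signals have size $O(\|e\|^5)$, the analysis assumes exact sensing, and it gives no convergence guarantee far from the LOCs. A designer who wants only a low coverage cost may also prefer to leave saddles unstable. When all regular LOCs must be stabilized quickly by smooth static feedback, Theorem 3 justifies the use of messages in [1].

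Several questions remain open. The optimal exponent between $2/23$ and $1$ is not determined. Theorem 3 is a worst-case statement about memoryless controllers, so it does not exclude exponential convergence on other instances or with internal memory. Theorem 2 does not cover degenerate Voronoi vertices, where the smoothness used in Lemma 1 can fail.

## VIII. Conclusion

For CSURs, the local stability of all regular LOCs and the input and state constraints of [1] can be achieved without messages. Among continuously differentiable memoryless controllers, exponential convergence at all regular LOCs cannot be achieved without them, while one scalar per link suffices. For time-invariant robots that come to rest, even robust asymptotic stability requires information about other cells. The inability of a CSUR to stop thus gives it a capability that a single integrator lacks.
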